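# A Short Proof of the Characterization of Phase Generators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jaeger showed that a generator of a coherent language is its phase generator exactly when it is deterministic, each of its states is fixed by a word, and distinct states have distinct futures. This article gives a short proof from the definitions. The three properties embed the generator in the phase generator. The embedding is onto because no proper subgraph of the phase generator produces the whole language. Neither finiteness nor connectedness is used, so the characterization holds for all labeled graphs.

**Zusammenfassung:** Nach Jaeger ist ein Generator einer kohärenten Sprache genau dann ihr Phasengenerator, wenn er deterministisch ist, jeder Zustand durch ein Wort fixiert wird und verschiedene Zustände verschiedene Zukünfte haben. Hierfür wird ein kurzer Beweis gegeben. Die drei Eigenschaften liefern eine Einbettung in den Phasengenerator. Sie ist surjektiv, weil keiner seiner echten Teilgraphen die ganze Sprache erzeugt. Endlichkeit und Zusammenhang werden nicht benötigt.

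## 1 Introduction

A stationary symbol process has no beginning, so it is naturally described by a transition graph without an initial state. Many graphs produce the same words, and one needs a normal form to compare them. In his study of robot behaviors, Jaeger [7] uses the *phase generator* for this purpose. Its states are the possible futures of those words whose predictions cannot be improved by knowing more of the past.

How does one recognize that a given graph is in normal form? Proposition 4.5 of [7] answers this by three properties of the graph. It is the result which that paper singles out as new, and I take it as its main theorem.

Jaeger's proof matches states with phases, and then phases with states. It imports two facts from his thesis [6]: every word has a phase-fixing extension to the left, and the phase generator does generate the language. The check that the matching preserves transitions is left to the reader, as is the converse implication.

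The proof given here needs neither imported fact and no second matching. It rests on the observation that each transition of the phase generator is forced by some word. An embedded graph which produces all the words therefore contains all the transitions.

Section 2 reviews earlier proofs. Section 3 contains the complete proof of the main theorem, in both directions. Section 4 is a supplement on coherent languages. It derives the existence of the normal form and revisits the other two propositions proved in [7], one of which needs a corrected hypothesis.

## 2 Two routes to the normal form

In symbolic dynamics, coherent languages are the languages of irreducible sofic shifts, phase-fixing words are called intrinsically synchronizing, and the phase generator is the Fischer cover [4]. For an automata-theoretic treatment see Beauquier [2]. The characterization is thus classical, and there are two usual ways to reach it.

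The first route compares two graphs by a word that fixes a state in both. Lind and Marcus [10, section 3.3] construct such a word, pair the two states, and extend the pairing along paths. Jaeger constructs a common fixing word for each state, and again for each phase. This route is elementary, but both graphs must already be known to generate the language.

The second route names each state by its future, as in the Myhill–Nerode theorem. This places the graph inside a large canonical graph of futures (Krieger [9, section 1], Thomsen [12, Lemma 2.18]). Transitions then take care of themselves, but the image must still be identified as a particular component (cf. [1, section 4.1], [12, section 2.5]).

The closest work is Jonoska's [8], which proves uniqueness for finite graphs without assuming connectedness. Cai and Frongillo [3, section 2.3] give a concise account. Their Lemma 2.2 shows that in a graph with the three properties, the phase-fixing words are exactly the words that fix a state. Its harder half takes two possible end states, chooses a fixing word for each of the two starting states, and compares the futures. The proof of their Theorem 2.3 contains parts (a) and (b) of Lemma 3.3 below.

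I borrow the naming of states by futures, the easy half of that Lemma 2.2, and parts (a) and (b). My contribution is to use (b) to obtain surjectivity, on states and transitions together. This replaces the common fixing word, the identification of a component, and the harder half of Lemma 2.2. The earlier proofs are not long, and the simplification I claim is the removal of these steps.

## 3 Recognizing the phase generator

I first recall the notions of [7] and read off how the phase generator processes a word. The theorem follows in the second subsection.

### 3.1 Phases and forced transitions

Fix a finite alphabet $\Sigma$. The letter $a$ denotes a symbol, and $p,q,r,u,v,w$ denote words.

**Definition 3.1** A *generator* $G$ consists of a nonempty set $S$ of states and a set of transitions $(s,a,t)\in S\times\Sigma\times S$. A *derivation* of $w$ is a path labeled $w$, where paths of length zero are allowed. The language $L(G)$ consists of the words that have a derivation. The *future* $s^+$ consists of the words that have a derivation starting in $s$. A word *fixes* $s$ if it has a derivation and all its derivations end in $s$.

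Throughout this section, $G$ is any generator and $C=L(G)$. Subwords of words of $C$ belong to $C$. Write
$$c(u)=\{w \mid uw\in C\}$$
for the set of continuations of $u$. Since $c(uw)=\{r\mid wr\in c(u)\}$, we have
$$c(u)=c(v)\ \Longrightarrow\ c(uw)=c(vw). \tag{1}$$

**Definition 3.2** A word $p\in C$ is *phase-fixing* if $c(rp)=c(p)$ whenever $rp\in C$. The set $c(p)$ is then a *phase*. The *phase generator* $G_\varphi$ has the phases as its states, and its transitions are
$$(c(p),\,a,\,c(pa))\qquad\text{for } p \text{ phase-fixing and } pa\in C.$$

The target $c(pa)$ is indeed a phase. If $p$ is phase-fixing and $pw\in C$, then $rpw\in C$ implies $c(rp)=c(p)$, and hence $c(rpw)=c(pw)$ by (1). So $pw$ is phase-fixing.

**Remark** In [7], a phase is a class of phase-fixing words with a common continuation set. Using the set itself only renames the states.

**Lemma 3.3** The following hold in $G_\varphi$, where $p$ is any phase-fixing word.

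- (a) A word $w$ has a derivation from $c(p)$ iff $w\in c(p)$. This derivation is unique and ends in $c(pw)$.
- (b) Every derivation of $p$ ends in $c(p)$.
- (c) A subgraph in which every word of $C$ has a derivation is all of $G_\varphi$.

**Proof** (a) By the definition and (1), the state $c(p)$ has an outgoing $a$-transition iff $a\in c(p)$, and its only possible target is $c(pa)$. Apply this symbol by symbol.

(b) By (a), a derivation of $p$ from a phase $c(q)$ requires $qp\in C$ and ends in $c(qp)=c(p)$.

(c) The subgraph derives $p$, so it contains the state $c(p)$ by (b). If $pa\in C$, it also derives $pa$. By (b) and (a), the last step of that derivation is $(c(p),a,c(pa))$. □

### 3.2 The characterization

**Theorem 3.4** (Proposition 4.5 of [7], for arbitrary generators) A generator $G$ is isomorphic to the phase generator of $L(G)$ iff it has the following properties:

1. $G$ is deterministic: at most one transition with a given label leaves a given state.
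2. Each state is fixed by some word.
3. Distinct states have distinct futures.

**Proof** "$\Rightarrow$": Identify $G$ with $G_\varphi$. By Lemma 3.3(a), it is deterministic and the future of the state $c(p)$ is the set $c(p)$. This gives properties 1 and 3. A phase-fixing word $p$ has a derivation because $p\in L(G)$, so it fixes $c(p)$ by Lemma 3.3(b).

"$\Leftarrow$": Given a state $s$, choose by property 2 a word $p$ that fixes it. Every derivation of a word $rp\in C$ ends in $s$, so $c(rp)=s^+$. Thus $p$ is phase-fixing, and $s^+=c(p)$ is a phase.

If $(s,a,t)$ is a transition, then $pa$ fixes $t$ by property 1. Hence
$$(s^+,a,t^+)=(c(p),a,c(pa))$$
is a transition of $G_\varphi$. By property 3, the map $s\mapsto s^+$ is therefore an isomorphism from $G$ onto a subgraph of $G_\varphi$. This subgraph generates $C$, so it is all of $G_\varphi$ by Lemma 3.3(c). □

**Remark** The formula displayed for property 2 in [7] omits the requirement that the word have a derivation ending in $s$. The proof there uses this requirement, and I have included it in Definition 3.1. For finite, strongly connected generators the difference is immaterial, since property 2 can be dropped altogether by Proposition 4.1.

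## 4 Coherent languages

A language is *coherent* if it has a finite, strongly connected generator with at least one transition. Words of a coherent language $C$ can be prolonged on either side, and
$$\text{for all } u,v\in C \text{ there is a word } r \text{ with } urv\in C. \tag{2}$$
This section applies Lemma 3.3 to such languages. Theorem 3.4 does not depend on it.

### 4.1 Existence and minimality

The next result is essentially Fischer's theorem [4]. The choice of a word with the fewest end states is the standard device of a word of minimal rank.

**Proposition 4.1** Let $G$ be a finite, strongly connected generator of a coherent language $C$.

1. $G_\varphi$ is finite and strongly connected, and it generates $C$.
2. If $G$ is deterministic, then $s\mapsto s^+$ maps the states and transitions of $G$ onto those of $G_\varphi$. If in addition distinct states have distinct futures, this map is an isomorphism.

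**Proof** Let $E(w)$ be the set of end states of derivations of $w$ in $G$. Then $c(w)=\bigcup_{s\in E(w)}s^+$, so there are finitely many phases. Choose $p\in C$ with $|E(p)|$ least. For $rp\in C$ we have $E(rp)\subseteq E(p)$, hence equality. So $p$ is phase-fixing.

1. Let $u$ be phase-fixing, let $v\in C$, and take $r$ from (2). By Lemma 3.3(a), $rv$ leads from $c(u)$ to $c(urv)$. Taking $u=p$ shows that $G_\varphi$ derives every $v\in C$, and by the same lemma it derives nothing else. If $v$ is phase-fixing, the path ends in $c(v)$, which proves strong connectedness.

2. Let $w\in c(p)$. By determinism, each $s\in E(p)$ contributes at most one state to $E(pw)$, and it contributes none unless $w\in s^+$. Since $|E(pw)|\ge |E(p)|$, every $s$ contributes. Thus $s^+=c(p)$ for all $s\in E(p)$.

   Next, suppose $s^+=c(q)$ with $q$ phase-fixing, and let $(s,a,t)$ be a transition. Then $qa\in C$, and determinism gives $t^+=\{w\mid aw\in s^+\}=c(qa)$. Every state is reachable from $E(p)$, so $s\mapsto s^+$ maps all states and transitions into $G_\varphi$. It is onto by Lemma 3.3(c), and it is injective if futures are distinct. □

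### 4.2 Reconstruction from a sample

Without noise, Procedure 4.6 of [7] works as follows. Given a sample word $T$ and depths $m,f\ge1$, put
$$F_u=\{w\in\Sigma^f\mid uw \text{ occurs in } T\}.$$
The nodes are the nonempty sets $F_u$ with $|u|=m$. There is a transition $(F_u,a,F_{ua})$ whenever both ends are nodes. The procedure selects an inclusion-minimal node and returns the part of the graph reachable from it.

**Proposition 4.2** Let $C$ be coherent and $T\in C$. The procedure returns $G_\varphi$, up to isomorphism, provided that:

1. every phase is $c(p)$ for a phase-fixing $p$ with $|p|\le m$;
2. words of $C$ of length at least $m$ with the same continuations up to depth $f$ have the same continuations;
3. every word of $C$ of length $m+f+1$ occurs in $T$.

**Proof** Words of $C$ can be prolonged, so condition 3 gives $F_u=c(u)\cap\Sigma^f$ for $|u|\in\{m,m+1\}$. By condition 2 we may rename each such $F_u$ as $c(u)$. Prolonging the words in condition 1 to the left shows that every phase is a node. By (1), the transitions leaving these nodes are exactly those of $G_\varphi$.

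Let $c(u)$ be the selected node. Since $G_\varphi$ derives $u$, there is a phase $c(qu)\subseteq c(u)$. By minimality, these two nodes agree at depth $f$, so they coincide. The selected node is thus a phase, and the part reachable from it is $G_\varphi$ by strong connectedness. □

**Remark** Proposition 4.7 of [7] has $m+f$ in place of $m+f+1$, which is not enough. Take states $A,B$ and symbols $0,1,2,3$. From both states, let $0$ lead to $A$ and $1$ lead to $B$. Give $A$ loops labeled $2$ and $3$. From $B$, let $2$ lead to $A$ in a generator $G_1$, and to $B$ in a generator $G_2$. By Theorem 3.4 both are phase generators, and they are not isomorphic.

The language $L(G_1)$ forbids the subword $13$, while $L(G_2)\subset L(G_1)$ forbids $1\,2^k\,3$ for all $k\ge0$. They have the same words of length two. In both, $0$ fixes $A$, $1$ fixes $B$, and $B^+\subset A^+$. So every word of the language has continuation set $A^+$ or $B^+$, and the symbol $3$ tells these apart. Conditions 1 and 2 therefore hold with $m=f=1$. Any $T\in L(G_2)$ containing all its words of length two satisfies the original hypotheses for both languages, and no procedure can be correct for both.

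### 4.3 Entropy

For the entropy formula, determinism suffices. The formula goes back to Shannon [11]. The argument is the usual one for Markov sources (cf. Gallager [5, section 3.6]), and I include it only for completeness.

**Proposition 4.3** (Proposition 4.9 of [7]) Equip the phase generator of a coherent language with transition probabilities $P$ and a stationary distribution $\pi$ on its set $\Phi$ of states. The emitted process $X_1,X_2,\dots$ has entropy rate
$$h=-\sum_{\varphi\in\Phi}\pi(\varphi)\sum_{e\text{ leaving }\varphi}P(e)\log_2P(e).$$

**Proof** The initial state $Z$ and the symbols $X_1,\dots,X_{k-1}$ determine the current state, which has distribution $\pi$. The transitions leaving that state carry distinct symbols. Hence $H(X_k\mid Z,X_1,\dots,X_{k-1})=h$, and the chain rule gives $H(X_1,\dots,X_n\mid Z)=nh$. Therefore
$$nh\le H(X_1,\dots,X_n)\le nh+\log_2|\Phi|.$$
Divide by $n$ and let $n\to\infty$. □

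## 5 Conclusion

Each of Jaeger's three properties plays one role in the map from a state to its future. Fixing words make the futures phases, determinism makes the map respect transitions, and distinct futures make it injective. Surjectivity comes from the phase generator itself, whose states and transitions are all forced by words of the language. Finiteness and connectedness guarantee that a normal form exists, but they are not needed to recognize it.
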